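# The optimal accuracy of every forward–backward splitting pattern for sums of potential and nonpotential operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in A_1(x)+\dots+A_m(x)$ in a Hilbert space. Some terms are Lipschitz gradients of convex functions and the others are monotone and Lipschitz; one term may be an arbitrary maximally monotone operator. A splitting algorithm follows a *pattern*: a finite list saying which term is called at each step, and whether through its value or its resolvent. For every pattern fixed in advance, we determine the smallest worst-case residual attainable by a deterministic method, in dimension at least $2K+3$ for $K$ calls. Up to absolute constants, it equals the initial distance times the value of an explicit convex program. In this program, the idle periods of a potential term are charged by their cube and those of a nonpotential term by their square. The constants depend neither on the pattern nor on $m$. The upper bound comes from an inertial algorithm which lends part of its mass to the operators waiting to be called. The lower bound uses affine operators obtained by convex duality. We deduce the best accuracy for arbitrary budgets of forward and backward steps. For strongly monotone sums with Lipschitz constants large relative to the modulus, we also find the best linear rate of every pattern, up to a constant factor in the exponent.

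## 1 Introduction and preliminary results

Throughout, $H$ is a real Hilbert space. Adly, Attouch and Vo [1] solve the equation $\nabla f(x)+B(x)=0$, with $f$ convex and $B$ cocoercive, by two inertial splitting algorithms. One alternates the gradient of $f$ with the resolvent of $B$. The other alternates the proximal mapping of $f$ with evaluations of $B$. They prove weak convergence and stress that the two terms enter the analysis differently. They propose as further goals accelerated methods exploiting this difference, and the treatment of a general monotone $B$.

These two algorithms are two of many ways of calling the terms. We ask what can be achieved with *any* given way of calling the terms of

$$\text{Find } x\in H:\quad 0\in A(x):=\sum_{i=1}^m A_i(x). \tag{1.1}$$

The answer is a single formula, in which potential and nonpotential terms differ by one exponent.

### 1.1 General presentation

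A set $\mathcal P\subset\{1,\dots,m\}$ indexes the potential terms. Our standing assumptions are:

- **(A1)** For $i\in\mathcal P$, $A_i=\nabla f_i$, where $f_i:H\to\mathbb R$ is convex and $\nabla f_i$ is $L_i$-Lipschitz, $0<L_i<+\infty$.
- **(A2)** For $i\notin\mathcal P$, $A_i:H\to H$ is monotone and $L_i$-Lipschitz, $L_i>0$. For at most one such index we allow $L_i=+\infty$, meaning that $A_i$ is any maximally monotone operator, possibly set-valued.
- **(A3)** $A$ has a zero $p$ with $\|x_0-p\|\le R$, where $x_0$ is the starting point.

Set $f=\sum_{i\in\mathcal P}f_i$ and $B=\sum_{i\notin\mathcal P}A_i$. Put $q_i=2$ for $i\in\mathcal P$ and $q_i=1$ otherwise.

**Patterns.** A *forward call* to $A_i$ at $y$ returns $A_i(y)$. A *backward call* at $y$ with step $s\ge0$ returns the pair $(x,g)$ such that $g\in A_i(x)$ and $x+sg=y$. For $s=0$ this is an evaluation. A *pattern* $\sigma$ specifies, for $k=1,\dots,K$, the operator and the type of call $k$. An operator with $L_i=+\infty$ is called at least once, and only backward with $s>0$. To exclude a trivial case, all calls are forward when $m=1$.

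A *$\sigma$-method* knows $\sigma$ and the parameters of the problem class. It receives $x_0$ and the values $A_i(x_0)$ of the Lipschitz terms, makes the $K$ calls, and outputs a point $\hat x$. Query points, steps and output are arbitrary deterministic functions of the previous answers. Define

$$\operatorname{Res}(\sigma,R)=\inf_{\sigma\text{-methods}}\ \sup_{\text{(A1)–(A3)}}\ \operatorname{dist}(0,A(\hat x)).$$

**Blocks.** The pattern has $K+1$ *slots*: slot $0$ precedes the first call, and slot $k$ follows call $k$. Fix $i$, let $k_1<\dots<k_N$ be the calls to $A_i$, and put $k_0=0$, $k_{N+1}=K+1$. For $0\le j\le N$ set

$$D_j=\{k_j,\dots,k_{j+1}-1\},\qquad
I_j=\begin{cases}D_j\setminus\{k_j\}&\text{if $j\ge1$ and call $k_j$ is backward,}\\ D_j&\text{otherwise.}\end{cases}$$

The sets $I_j$, possibly empty, are the *blocks* of $A_i$. They form a family $\mathcal I_i$. The removed slots are the *backward slots* of $A_i$. For $a\in\mathbb R_+^{K+1}$ write $a(I)=\sum_{k\in I}a_k$. With the convention $\infty\cdot0=0$, define

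$$\Psi(a)=\sum_{i\in\mathcal P}L_i\sum_{I\in\mathcal I_i}a(I)^3+\sum_{i\notin\mathcal P}L_i\sum_{I\in\mathcal I_i}a(I)^2,
\qquad
v(\sigma)=\min_{a\ge0,\ \sum_k a_k=1}\Psi(a). \tag{1.2}$$

One unit of time is thus shared among the slots, and each operator pays for the periods during which it is not called. We have $0<v(\sigma)<+\infty$.

**Theorem 1.1.** *Assume (A1)–(A3). For every pattern $\sigma$ of $K$ calls, if $\dim H\ge2K+3$, then*

$$2^{-15}\,v(\sigma)R\ \le\ \operatorname{Res}(\sigma,R)\ \le\ 2^{23}\,v(\sigma)R .$$

*The upper bound holds in every dimension and is achieved by a method that does not use $R$.*

The constants have not been optimized. What matters is that they are absolute. For example, if $A_i$ may be evaluated $N_i$ times, the best prescribed order gives a residual of the order of

$$R\Big(\sum_{i\in\mathcal P}\frac{L_i}{(N_i+1)^2}+\sum_{i\notin\mathcal P}\frac{L_i}{N_i+1}\Big), \tag{1.3}$$

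uniformly in $m$. The errors of the terms add up, even when their budgets have very different sizes.

### 1.2 Historical aspects: the potential case

Acceleration for one smooth convex function is due to Nesterov [16]. Lan, Ouyang and Zhang [13] obtain the optimal gradient norm by accumulating regularization terms, a device used earlier by Allen-Zhu [2].

For sums, the sliding methods of Lan [11] and Lan–Ouyang [12] call different terms at different frequencies. Woodworth and Srebro [20] give tight bounds on the total number of gradient and proximal calls for $m$ terms with a common smoothness constant. Their lower bounds allow adaptive orders. They also show that randomized methods can be faster by a factor of order $\sqrt m$, so the restriction to deterministic patterns matters. In a different setting, lower bounds in terms of the depth and size of a graph of stochastic queries appear in [21].

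### 1.3 Historical aspects: the nonpotential case

For one monotone Lipschitz operator, the optimal residual is of order $1/N$ after $N$ evaluations; see Yoon–Ryu [22], and Park–Ryu [18] for the cocoercive case. Chen, Lan and Ouyang [7] combine Nesterov's rate for $f$ with the extragradient rate for $B$, for a gap function. Lee, Ryu and Yun [14] obtain the corresponding linear rate with an inertial method. Recursive sliding schemes for several functions and operators are given by Borodich–Kovalev [5] and Nguyen–Gasnikov [17].

Each of these methods comes with its own order of calls, usually a system of nested loops. Irregular orders are allowed in block-iterative splitting, such as that of Combettes and Eckstein [8], where the aim is convergence. We know of no earlier result giving the optimal accuracy of an arbitrary order, or the lower bound (1.3) for unequal budgets.

### 1.4 Link with Newton-like inertial dynamics

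The algorithms of [1] discretize

$$\ddot x+\gamma\dot x+\nabla f(x)+B(x)+\beta_f\nabla^2f(x)\dot x+\beta_bB'(x)\dot x=0,$$

which extends the system of Attouch and Maingé [3]. Formally, when all blocks are short, the algorithm of Section 3 follows

$$\ddot x+\tfrac3s\dot x+\tfrac4\rho\big(\nabla f(x)+B(x+\tfrac s2\dot x)\big)=0,$$

where $\rho$ is a mass. The viscosity vanishes, and $B$ carries a Newton correction in implicit form. Evaluating $f$ and $B$ at these two different points goes back to [7]; see also [14]. Our additional ingredient is to let $\rho$ vary. An operator that waits borrows mass and returns it at its next call. The energy dissipated in this exchange pays for the use of an outdated value.

### 1.5 Contents

Section 2 contains two lemmas. Section 3 presents the inertial algorithm and its Lyapunov analysis. Sections 4 and 5 prove the upper and lower bounds of Theorem 1.1. Section 6 treats linear rates, and Section 7 evaluates the formula in the main cases.

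## 2 Weights and masses

Blocks of different operators are regarded as distinct, even if they coincide as sets. For $I\in\mathcal I_i$ put $L_I=L_i$ and $q_I=q_i$. If $I=I_j$, put

$$I^*=I_j\ \text{ for } i\in\mathcal P,\qquad I^*=I_{j-1}\cup I_j\ \text{ for } i\notin\mathcal P,$$

with $I_{-1}=\emptyset$. Given $a$ in the unit simplex, set $\kappa_I=L_I\,a(I)^{q_I}$. For $V>0$, we say that $a$ is *$V$-balanced* if

$$\sum_{I:\ k\in I^*}\kappa_I\le V\qquad\text{whenever }a_k>0. \tag{2.1}$$

In that case every $\kappa_I$ is at most $V$, and blocks with $L_I=+\infty$ have weight zero.

**Lemma 2.1.** *Every pattern has $6v(\sigma)$-balanced weights.*

*Proof.* Let $\Psi^*(a)=\sum_IL_I\,a(I^*)^{q_I+1}$. Since $(r+r')^2\le2r^2+2r'^2$, we have $\Psi^*\le4\Psi$. The function $\Psi^*$ is a polynomial on the face of the simplex where it is finite. Let $a$ minimize it there. The partial derivatives $\partial_k\Psi^*(a)$ with $a_k>0$ are all equal. For such $k$,

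$$2\sum_{I:\ k\in I^*}\kappa_I\le\partial_k\Psi^*(a)=\sum_la_l\,\partial_l\Psi^*(a)\le3\Psi^*(a)\le12v(\sigma).\qquad\square$$

A *window* is a nonempty set $W$ of consecutive slots. Let $v(W)$ be the minimum in (1.2) over weights supported in $W$. The calls $k\in W$ form a pattern $\sigma_W$. Its slots are those of $W$, preceded by an extra slot if $0\notin W$, to which we give weight zero. Apart from that slot, its blocks are traces on $W$ of blocks of $\sigma$. Hence $v(\sigma_W)\le v(W)$. Moreover, if $a$ is $V$-balanced and $a(W)>0$, then

$$a|_W/a(W)\ \text{ is }\ V/a(W)^2\text{-balanced for }\sigma_W. \tag{2.2}$$

Our algorithm handles finitely many points $z_l\in H$ with masses $\pi_l>0$. For $u\in H$, their energy is

$$E=\tfrac12\sum_l\pi_l\|z_l-u\|^2 .$$

To *detach* a mass is to split a point into two points at the same position. To *merge* points is to replace them by their barycenter, carrying the total mass.

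**Lemma 2.2.**

*(i) Detaching preserves $E$, and merging does not increase it.*

*(ii) Merging two points $z,z'$ of equal mass $\pi$ decreases $E$ by $\frac\pi4\|z-z'\|^2$.*

*(iii) Moving a point of mass $\pi$ from $z$ to $z^+=z-e/\pi$ decreases $E$ by*

$$\langle e,z-u\rangle-\frac{\|e\|^2}{2\pi}=\langle e,z^+-u\rangle+\frac{\|e\|^2}{2\pi}.$$

*Proof.* Item (i) follows from convexity. For (ii) and (iii), expand the squares. $\square$

## 3 An inertial proximal-gradient algorithm

Let $a$ be $V$-balanced. Let $y$ be a point at which the values of the Lipschitz terms are known. For later use we add to $A$ a known term $G(x)=\mu x+c$, with $\mu\ge0$. Set

$$t_{-1}=0,\qquad t_k=(a_0+\dots+a_k)^2,\qquad\alpha_k=t_k-t_{k-1}.$$

Then $t_K=1$, and $\alpha_k>0$ exactly when $a_k>0$. For every window $T$,

$$\alpha(T)\le2a(T)\sqrt{t_{\max T}}\le2a(T). \tag{3.1}$$

The algorithm moves one main weighted point, the *body*, from which it detaches *parcels*. The position of the body just after its move in slot $k$ is denoted by $w_k$. Put

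$$X_k=\sum_{l\le k}\alpha_lw_l,\qquad \bar w(T)=\frac1{\alpha(T)}\sum_{k\in T}\alpha_kw_k .$$

To *collect a mass $\pi$ along $T$* means to detach $\pi\alpha_k/\alpha(T)$ after each move $k\in T$ and to merge these pieces. This produces a parcel at $\bar w(T)$. If $\alpha(T)=0$, the whole mass is detached when $T$ ends, and $\bar w(T)$ denotes the position of the body at that moment. Parcels of mass zero are ignored. When several operations are due together, detachments are done first.

The rules below use the sets $D_j,I_j$ of the operator concerned.

> **(IAP): Inertial Algorithm for a Pattern**
>
> **Initialize:** the body has mass $100V$ and position $y$.
>
> **Move in slot $k$.** The body, of current mass $\rho$ and position $z$, goes to
> $$w_k=z-\frac{\alpha_k}{\rho}\Big(G(w_k)+\sum_{i=1}^m g_{i,k}\Big). \tag{3.2}$$
>
> **Rule for $i\in\mathcal P$.** Consider each $j$ with $\alpha(D_j)>0$. Let $\zeta_j=y$ if $j=0$. Otherwise let $\zeta_j$ be the position of the body at call $k_j$ if this call is forward, and $\zeta_j=w_{k_j}$ if it is backward. Set
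> $$\xi_j=\frac{X_{k_j-1}+\alpha(D_j)\zeta_j}{t_{\max D_j}},\qquad g_{i,k}=\nabla f_i(\xi_j)\quad(k\in D_j).$$
> Detach a mass $8\kappa_{I_j}$ at $\zeta_j$, and collect the same mass along $I_j$. When $D_j$ ends, merge these two parcels, then merge the result with the body.
>
> **Rule for $i\notin\mathcal P$.** If $j<N$ and call $k_{j+1}$ is backward, let $T_j=I_j\cup\{k_{j+1}\}$; this set ends after move $k_{j+1}$. Otherwise let $T_j=I_j$; it ends at call $k_{j+1}$, or after the last move if $j=N$. Set $\xi_{-1}=y$, $\xi_j=\bar w(T_j)$, and
> $$g_{i,k}=A_i(\xi_{j-1})\quad(k\in I_j),\qquad g_{i,k}=A_i(\xi_j)\quad(k\in T_j\setminus I_j).$$
> Collect three parcels of mass $4\kappa_{I_j}$, along $T_{j-1}$, $T_j$ and $I_j$ respectively. For $j=0$, detach the first one at $y$. When $T_j$ ends, merge the first two, and move the third by $-e_j/(4\kappa_{I_j})$, where
> $$e_j=\alpha(I_j)\big(A_i(\xi_j)-A_i(\xi_{j-1})\big).$$
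> Then merge them all with the body.
>
> **Output:** $\hat x=X_K$.

The correction $e_j$ is a difference of two successive values of the operator, as in Popov's method [19] and in [1]. If $L_i=+\infty$, every slot of positive weight is a backward slot of $A_i$. The rule then reduces to $g_{i,k}\in A_i(w_k)$ in those slots, with no parcel and no correction.

**The algorithm follows the pattern.** For $i\in\mathcal P$ we have $\xi_0=y$, and call $k_j$ supplies $\nabla f_i(\xi_j)$. For $i\notin\mathcal P$, call $k_{j+1}$ supplies $A_i(\xi_j)$. The last value $A_i(\xi_N)$ does not affect the output and is needed only in the proof.

Suppose call $k$ is a backward call to $A_i$ and $\alpha_k>0$. Then $g_{i,k}\in A_i(\xi)$, where $\xi=\theta w_k+r$ with known $\theta>0$ and $r$. All other vectors $g_{i',k}$ are already known. Thus (3.2) takes the form $\xi+sg_{i,k}=y'$, with $y'$ known and $s=\theta\alpha_k/(\rho+\mu\alpha_k)$. One backward call solves it. If $\alpha_k=0$, then $w_k=z$, and any value needed is obtained with step zero. Calls that are not needed are ignored.

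### 3.1 Lyapunov analysis

**Theorem 3.1.** *Assume (A1)–(A2), and let $a$ be $V$-balanced. Then the body in (IAP) always has positive mass. For all $u\in H$ and $b\in B(u)$,*

$$f(\hat x)-f(u)+\langle b+G(u),\hat x-u\rangle+\mu\|\hat x-u\|^2\le50V\|y-u\|^2. \tag{3.3}$$

*In particular, if $0\in A(u)+G(u)$, then $\mu\|\hat x-u\|^2\le50V\|y-u\|^2$.*

*Proof.* **The mass of the body.** Call a block $I_j$ *open* during $D_j$ in the potential case, and during $T_{j-1}\cup T_j$ otherwise (from initialization if $j=0$). Its parcels exist only in that period, and weigh at most $16\kappa_{I_j}$ in total.

Let $a_k>0$. A block $I$ that is open at move $k$ either satisfies $k\in I^*$, or belongs to the operator for which $k$ is a backward slot. There are at most two blocks of the second kind. By (2.1), the sum of $\kappa_I$ over the blocks open at move $k$ is at most $3V$.

Now take an arbitrary moment. A block with $\kappa_I>0$ is open during a time interval containing a move of positive weight. If it is open now, it is therefore open at the nearest such move in the past or at the nearest one in the future. The parcels thus weigh at most $16\cdot6V=96V$, and the body keeps a mass of at least $4V$.

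**The discrete energy.** The energy $E$ starts at $50V\|y-u\|^2$ and stays nonnegative. By Lemma 2.2(iii), move $k$ decreases it by at least

$$\alpha_k\Big\langle G(w_k)+\sum_ig_{i,k},\,w_k-u\Big\rangle .$$

Let $\Delta_i$ be the sum of $\sum_k\alpha_k\langle g_{i,k},w_k-u\rangle$ and of the decrease of $E$ caused by all operations on the parcels of $A_i$. Then

$$\sum_k\alpha_k\langle G(w_k),w_k-u\rangle+\sum_i\Delta_i\le50V\|y-u\|^2. \tag{3.4}$$

By convexity of the squared norm, the first sum is at least $\langle G(u),\hat x-u\rangle+\mu\|\hat x-u\|^2$.

**Potential terms.** Let $i\in\mathcal P$. Put $\Gamma_k=t_kf_i(X_k/t_k)$, with $\Gamma_k=0$ if $t_k=0$. Take $j$ with $\alpha(D_j)>0$, and write $k'=k_j-1$, $k''=\max D_j$. By the definition of $\xi_j$,

$$\frac{X_{k''}}{t_{k''}}-\xi_j=\frac{\alpha(I_j)}{t_{k''}}\big(\bar w(I_j)-\zeta_j\big).$$

Let $\ell\le f_i$ be the affine tangent of $f_i$ at $\xi_j$. The descent lemma and (3.1) give

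$$\begin{aligned}
\Gamma_{k''}&\le t_{k''}\,\ell(X_{k''}/t_{k''})+\frac{L_i\alpha(I_j)^2}{2t_{k''}}\|\bar w(I_j)-\zeta_j\|^2\\
&\le\Gamma_{k'}+\sum_{k\in D_j}\alpha_k\big(f_i(u)+\langle g_{i,k},w_k-u\rangle\big)+2\kappa_{I_j}\|\bar w(I_j)-\zeta_j\|^2 .
\end{aligned}$$

By Lemma 2.2(ii), the last term is the energy lost when the two parcels of $I_j$ merge. Summing over $j$ yields

$$\Delta_i\ge f_i(\hat x)-f_i(u). \tag{3.5}$$

**Nonpotential terms.** Write $b=\sum_{i\notin\mathcal P}b_i$ with $b_i\in A_i(u)$. Let $i\notin\mathcal P$, and suppose first that $\kappa:=\kappa_{I_j}>0$. By (3.1), $\|e_j\|\le2\kappa\|\xi_j-\xi_{j-1}\|$. By Lemma 2.2, the operations on the parcels of $I_j$ decrease $E$ by at least

$$\kappa\|\xi_j-\xi_{j-1}\|^2+\langle e_j,\bar w(I_j)-u\rangle-\frac{\|e_j\|^2}{8\kappa}\ \ge\ \langle e_j,\bar w(I_j)-u\rangle .$$

If $\kappa=0$, then $\alpha(I_j)=0$ and there is no correction term. In both cases,

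$$\begin{aligned}
\sum_{k\in T_j}\alpha_k\langle g_{i,k},w_k-u\rangle+\langle e_j,\bar w(I_j)-u\rangle
&=\alpha(T_j)\langle A_i(\xi_j),\xi_j-u\rangle\\
&\ge\alpha(T_j)\langle b_i,\xi_j-u\rangle
\end{aligned}$$

by monotonicity. For a set-valued term, $A_i(\xi_j)$ denotes the vector returned by the call. The sets $T_j$ partition the slots, so

$$\Delta_i\ge\langle b_i,\hat x-u\rangle. \tag{3.6}$$

Inequalities (3.4)–(3.6) give (3.3). For the last assertion, take $b=-\nabla f(u)-G(u)$ and use the convexity of $f$. $\square$

## 4 A variant of the algorithm with small residual

We now run (IAP) on successive windows while accumulating regularization terms, as in [2, 6, 13]. The pattern creates an additional difficulty: an operator may receive no call in a given window. Balanced weights force such operators to have small Lipschitz constants in total, so we can replace them by constant maps.

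Let $a$ be $V$-balanced, and set $\lambda_s=2^{18}4^sV$. Stage $s$ starts with the window $W_s$ of remaining slots, its weight $\tau_s=a(W_s)$, and a point $y_s$. The values at $y_s$ of the Lipschitz terms not yet frozen are known.

> **(IAP-res)**
>
> **Initialize:** $y_0=x_0$ and $W_0=\{0,\dots,K\}$. No operator is frozen.
>
> **Stage $s$:**
>
> 1. Let $J_s$ index the operators not yet frozen that have a block $I$ with $a(I\cap W_s)\ge\tau_s/16$. *Freeze* them: replace each one permanently by the constant $A_i(y_s)$. Add the term $\lambda_s(x-y_s)$ to the problem.
> 2. If some $k\in W_s$ has $a_k\ge\tau_s/16$, output the exact solution of the current problem and stop.
> 3. Otherwise, let $W'$ be the shortest initial part of $W_s$ of weight at least $\tau_s/4$. Run (IAP) on the current problem from $y_s$, with pattern $\sigma_{W'}$ and weights (2.2). Call its output $y_{s+1}$.
> 4. Let $W''$ be the shortest next part of weight at least $\tau_s/8$. Use its calls to evaluate the unfrozen Lipschitz terms at $y_{s+1}$. Set $W_{s+1}=W_s\setminus(W'\cup W'')$.

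**Theorem 4.1.** *Under (A1)–(A3), (IAP-res) is a $\sigma$-method and*

$$\operatorname{dist}(0,A(\hat x))\le5\cdot2^{18}\,VR .$$

With $V=6v(\sigma)$ from Lemma 2.1, this is the upper bound of Theorem 1.1.

*Proof.* **The steps can be carried out.** In step 2, every operator with a block containing $k$ has been frozen. At most one operator remains, and call $k$ is then a backward call to it. The rest of the problem is a known map $\mu x+c$ with $\mu>0$. The solution therefore costs at most that one call.

If step 2 does not apply, then $a(W')<5\tau_s/16$ and $a(W'')<3\tau_s/16$. Hence $\tau_{s+1}>\tau_s/2$, and $\tau_s\ge2^{-s}$ for all $s$. An unfrozen operator has $a(D_j\cap W_s)<\tau_s/8$ for every $j$. Thus $W''$ is contained in none of its sets $D_j$, and contains a call to it. The windows $W_s$ decrease strictly and keep positive weight, so the algorithm stops at some stage $S$.

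**The frozen terms.** Put $\ell_s=\sum_{i\in J_s}L_i$. By (2.1),

$$\ell_s(\tau_s/16)^3\le\sum_I\kappa_I\,a(I\cap W_s)=\sum_{k\in W_s}a_k\sum_{I\ni k}\kappa_I\le V\tau_s .$$

Consequently

$$\ell_s\le2^{12}4^sV=\lambda_s/64. \tag{4.1}$$

**Estimates.** Let $F_0=A$. After step 1 of stage $s$, the operator of the problem is

$$F_{s+1}(x)=F_s(x)-\sum_{i\in J_s}\big(A_i(x)-A_i(y_s)\big)+\lambda_s(x-y_s).$$

It is maximally monotone and strongly monotone, so it has a unique zero $p_{s+1}$ (see [4]). Put $p_0=p$ and $r_s=\|y_s-p_s\|$.

The operator $F_{s+1}-\lambda_s(\cdot-y_s)$ is monotone. At $p_s$ it takes a value $e$ with $\|e\|\le\ell_sr_s$. At $p_{s+1}$ it takes the value $\lambda_s(y_s-p_{s+1})$. With $\tilde y=y_s-e/\lambda_s$, monotonicity gives

$$\langle\tilde y-p_{s+1},\,p_{s+1}-p_s\rangle\ge0 .$$

Hence $\|\tilde y-p_{s+1}\|\le\|\tilde y-p_s\|$, and by (4.1),

$$\|y_s-p_{s+1}\|\le r_s+2\|e\|/\lambda_s\le2r_s. \tag{4.2}$$

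For $s<S$, apply Theorem 3.1 with $G$ the sum of the regularization terms, so that $\mu\ge\lambda_s$. The balance constant in (2.2) is at most $16\cdot4^sV$. Therefore

$$\lambda_sr_{s+1}^2\le50\cdot16\cdot4^sV\cdot4r_s^2 .$$

Since $3200\le2^{12}$, we get $r_{s+1}\le r_s/8$, and so $r_s\le8^{-s}R$.

**The residual.** We have $\hat x=p_{S+1}$. By (4.2), $\|y_{s+1}-y_s\|\le\frac{17}8\,8^{-s}R$ and $\|\hat x-y_S\|\le2\cdot8^{-S}R$. Hence $\|\hat x-y_s\|\le\frac{17}7\,8^{-s}R$ for all $s\le S$. The inclusion $0\in F_{S+1}(\hat x)$ now gives

$$\operatorname{dist}(0,A(\hat x))\le\sum_{s=0}^S(\ell_s+\lambda_s)\|\hat x-y_s\|\le\frac{65}{64}\cdot\frac{17}7\cdot2^{19}VR\le5\cdot2^{18}VR.\qquad\square$$

## 5 Lower bounds

**Theorem 5.1.** *Let all $L_i$ be finite, $\dim H\ge2K+3$ and $\mu>0$. Suppose the slots are partitioned into $n$ windows, each with $v(W)\ge2^{14}\mu$. For every $\sigma$-method there are affine operators satisfying (A1)–(A3), with $\mu$-strongly monotone sum, such that*

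$$\|\hat x-p\|\ge2^{-n/2}R .$$

The idea is to let each call reveal one new coordinate, while the solution keeps a large last coordinate. Each block will carry a linear map coupling its own coordinates. We find these maps by convex duality. Convex programs have been used to produce hard instances for a single function by Drori and Taylor [9]. The final rotation argument is classical [15].

### 5.1 A convex feasibility problem

Discard empty blocks. Introduce *nodes* $0,\dots,K+1$, where slot $k$ joins nodes $k$ and $k+1$. The nodes of a block are $\hat I=I\cup\{\max I+1\}$. Put $L'_I=L_I/4$.

Consider $\omega\in\mathbb R_+^{K+2}$ and real numbers $P_{I,k}$, equal to zero for $k\notin\hat I$. Call $(\omega,P)$ *admissible* if

$$\begin{aligned}
&\sum_k\frac{P_{I,k}^2}{\omega_k}\le L'_I\sum_kP_{I,k}&&\text{for each potential block},\\
&\sum_k\frac{P_{I,k}^2}{\omega_k}\le (L'_I)^2\,\omega(\hat I)\ \text{ and }\ \sum_kP_{I,k}\ge0&&\text{for each nonpotential block}.
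\end{aligned} \tag{5.1}$$

Here $0/0=0$ and $r/0=+\infty$ for $r>0$. Admissible pairs form a closed convex cone. Admissibility is preserved when $\omega$ increases, and $P$ is bounded when $\omega$ is bounded.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, there is an admissible pair with $\omega_{K+1}\ge1$, $\sum_k\omega_k\le2^n$, and*

$$\mu\omega_k+\sum_IP_{I,k}=0\qquad(1\le k\le K+1). \tag{5.2}$$

*Proof.* **Duality.** It suffices to obtain "$\le$" in (5.2). Indeed, if the left side is negative at a node $k$, multiply the negative numbers $P_{I,k}$ by a common factor in $[0,1]$ until it vanishes. This preserves (5.1).

Let $\mathcal C$ be the compact convex set of admissible pairs with $\omega_{K+1}\ge1$ and $\sum_k\omega_k\le2^n$. By the minimax theorem for bilinear functions on compact convex sets, it is enough to prove the following. For every $\varphi\in\mathbb R_+^{K+2}$ with $\varphi_0=0$, some $(\omega,P)\in\mathcal C$ satisfies

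$$\sum_k\varphi_k\Big(\mu\omega_k+\sum_IP_{I,k}\Big)\le0. \tag{5.3}$$

Let $\delta$ be the unit mass at node $K+1$. If $\varphi_{K+1}=0$, take $(\delta,0)$. Otherwise normalize $\varphi_{K+1}=1$.

**Choice of the weights.** For each window of the partition, let $h$ be the maximum of $\varphi$ on its nodes. Take the last window $W$ at whose first node $\varphi\le h/2$. It exists because $\varphi_0=0$. Across each later window, $\varphi$ grows by a factor at most two. Hence $h\ge2^{1-n}$ for $W$.

Put $\psi=\varphi/h$, so that $0\le\psi\le1$ on the nodes of $W$. Let $\bar\psi$ be its running maximum, starting from the first node of $W$. Define

$$a_k=\bar\psi_{k+1}-\bar\psi_k\quad(k\in W),\qquad a_k=0\quad(k\notin W).$$

The total weight lies in $[\frac12,1]$. Therefore

$$\Psi(a)\ge v(W)/8\ge2^{11}\mu. \tag{5.4}$$

Set $\omega^0_k=(a_{k-1}+a_k)/2$. Its total mass is at most one.

**Estimates on a block.** If $a(I)=0$, put $P^0_{I,k}=0$. Otherwise write $g=a(I)$ and define

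$$\nu_k=\tfrac12\big(a_{k-1}\mathbf 1_{k-1\in I}+a_k\mathbf 1_{k\in I}\big),\qquad
\psi_I=\frac1g\sum_k\nu_k\psi_k,\qquad
Z=\sum_k\nu_k(\psi_k-\psi_I)^2 .$$

We have $\nu\le\omega^0$, $\sum_k\nu_k=g$, $0\le\psi_I\le1$ and $Z\le g$.

When $a_k>0$, the interval $[\bar\psi_k,\bar\psi_{k+1}]$ lies in $[\psi_k,\psi_{k+1}]$. For $k\in I\cap W$, these intervals tile an interval of length $g$. Thus

$$Z\ge\frac12\sum_{k\in I\cap W}\int_{\bar\psi_k}^{\bar\psi_{k+1}}(r-\psi_I)^2\,dr\ge\frac{g^3}{24}. \tag{5.5}$$

For a nonpotential block, take

$$P^0_{I,k}=-L'_I\sqrt{g/Z}\ \nu_k(\psi_k-\psi_I).$$

Then $\sum_kP^0_{I,k}=0$ and $\sum_k(P^0_{I,k})^2/\omega^0_k\le(L'_I)^2g$, so (5.1) holds. Moreover,

$$\sum_k\psi_kP^0_{I,k}=-L'_I\sqrt{gZ}\le-\frac{L_Ig^2}{4\sqrt{24}}.$$

For a potential block, take

$$P^0_{I,k}=L'_I\,\nu_k\Big(\frac Z{8g}-\frac{\psi_k-\psi_I}4\Big).$$

Then $\sum_kP^0_{I,k}=L'_IZ/8$, and

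$$\sum_k\frac{(P^0_{I,k})^2}{\omega^0_k}\le(L'_I)^2\Big(\frac{Z^2}{64g}+\frac Z{16}\Big)\le\frac{(L'_I)^2Z}8 .$$

So (5.1) holds again, and

$$\sum_k\psi_kP^0_{I,k}=L'_IZ\Big(\frac{\psi_I}8-\frac14\Big)\le-\frac{L'_IZ}8\le-\frac{L_Ig^3}{768}.$$

**Conclusion.** The pair $(\delta+\omega^0/h,\ P^0/h)$ belongs to $\mathcal C$, since $1+2^{n-1}\le2^n$. For this pair, the left side of (5.3) is at most $2\mu-\Psi(a)/768$. This is negative by (5.4). $\square$

### 5.2 Proof of Theorem 5.1

**The operators.** Take $(\omega,P)$ from Lemma 5.2. In $\mathbb R^{K+2}$ define

$$z_k=\sqrt{\omega_k},\qquad d_{I,k}=P_{I,k}/\sqrt{\omega_k}.$$

Let $\Pi_I$ be the coordinate projection onto $\hat I$, and put $z_I=\Pi_Iz$. If $d_I=0$, set $Q_I=0$. Otherwise set

$$Q_I=\frac{d_Id_I^\top}{\langle d_I,z\rangle}\quad\text{(potential block)},\qquad
Q_I=\frac{\langle d_I,z\rangle\Pi_I+d_Iz_I^\top-z_Id_I^\top}{\|z_I\|^2}\quad\text{(nonpotential block)}.$$

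In both cases $Q_I=\Pi_IQ_I\Pi_I$ and $Q_Iz=d_I$. The first matrix is symmetric positive semidefinite, of norm $\|d_I\|^2/\langle d_I,z\rangle$. The second is monotone, of norm $\|d_I\|/\|z_I\|$. By (5.1), $\|Q_I\|\le L_I/4$.

Put $Q_i=\sum_{I\in\mathcal I_i}Q_I$. Among the nonempty blocks of one operator, only consecutive ones can share a node. Separating the odd from the even ones gives $\|Q_i\|\le L_i/2$.

By (5.2), the vector $\mu z+\sum_iQ_iz$ is supported on node $0$. Rescale $z$ to norm $R$, keeping the matrices fixed, and let $\beta$ be the resulting coordinate of that vector at node $0$. We have $z_{K+1}\ge2^{-n/2}R$.

By translation, assume $x_0=0$. Given orthonormal vectors $u_0,\dots,u_{K+1}\in H$, let $U:\mathbb R^{K+2}\to H$ be the associated isometry. With $\Lambda=\sum_iL_i$, define

$$A_i(x)=\frac{\mu L_i}{\Lambda}\,x+UQ_iU^*x-\mathbf 1_{i=1}\,\beta u_0 .$$

Putting all the weight on one slot shows that $v(W)\le\Lambda$, so $\mu\le\Lambda/2$. Hence $A_i$ is monotone and $L_i$-Lipschitz. For $i\in\mathcal P$, it is the gradient of a convex quadratic function. The sum is $\mu$-strongly monotone and vanishes at $p=Uz$.

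**Choice of the directions.** The initial values depend only on $u_0$, which we fix arbitrarily. When the method has chosen its $k$-th query point $y_k$, choose a unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to $y_1,\dots,y_k$. All later directions will also be orthogonal to $y_k$.

We check that the answer depends on the directions only through $u_0,\dots,u_k$. Let $A_i$ be the operator called.

- If the call is forward, the nodes of each block of $A_i$ lie in $\{0,\dots,k\}$ or in $\{k,\dots,K+1\}$. The matrices of the latter blocks annihilate $U^*y_k$.
- If the call is backward, these nodes lie in $\{0,\dots,k\}$ or in $\{k+1,\dots,K+1\}$. Thus $A_i$ maps the orthogonal complement of $u_{k+1},\dots,u_{K+1}$ into itself. This subspace contains $y_k$, and therefore the resolvent point. Only the former blocks act on it.

The construction is therefore consistent. Finally, choose $u_{K+1}$ orthogonal to the previous directions, to all query points, and to $\hat x$. There are $2K+2$ such vectors, so this is possible. Then

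$$\|\hat x-p\|\ge|\langle\hat x-p,u_{K+1}\rangle|=z_{K+1}\ge2^{-n/2}R.\qquad\square$$

**End of the proof of Theorem 1.1.** If all $L_i$ are finite, take $n=1$ and $\mu=2^{-14}v(\sigma)$. Strong monotonicity gives

$$\|A(\hat x)\|\ge\mu R/\sqrt2\ge2^{-15}v(\sigma)R .$$

If one $L_i$ is infinite, the class contains the problems with any finite value of that constant. As this value increases to $+\infty$, the continuous functions $\Psi$ increase pointwise on the compact simplex. Their minima therefore converge to $v(\sigma)$, and the bound follows. $\square$

## 6 Linear rates

Let $\operatorname{Dist}(\sigma,\mu)$ be the infimum, over $\sigma$-methods, of the worst value of $\|\hat x-p\|/R$. The worst case is taken over problems satisfying (A1)–(A3) whose sum is $\mu$-strongly monotone.

**Theorem 6.1.** *Let $m\ge2$ and $\dim H\ge2K+3$. Assume $0<2^{14}\mu\le L_i<+\infty$ for all $i$. Let $n$ be the largest number of pairwise disjoint windows with $v(W)<2^{14}\mu$. Then*

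$$2^{-n-1}\le\operatorname{Dist}(\sigma,\mu)\le2^{-\lfloor n/2^{41}\rfloor}.$$

*Proof.* Put $\eta=2^{14}\mu$.

**Lower bound.** Since $m\ge2$, each slot lies in some block. A window with one slot thus has value at least $\eta$.

Starting from slot $0$, remove the shortest initial window of value less than $\eta$. Split it into its last slot and the rest; both parts have value at least $\eta$. Repeat as long as possible. This happens at most $n$ times, and any remainder has value at least $\eta$. We obtain a partition into at most $2n+1$ windows, to which Theorem 5.1 applies.

**Upper bound.** A window of value less than $\eta$ is contained in no block, since $L_i\ge\eta$. It therefore contains a call to every operator. Also, a block meets at most two members of a disjoint family of such windows.

Take $r$ such disjoint windows, with minimizing weights $a^1,\dots,a^r$. Let $W$ be the smallest window containing them, and put $a=\frac1r\sum_la^l$. Then

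$$v(W)\le\Psi(a)\le\frac4{r^2}\sum_l\Psi(a^l)\le\frac{4\eta}r .$$

Take $r=2^{40}$. By Theorem 1.1, (IAP-res) on $\sigma_W$ returns a residual of at most $\mu/2$ times its starting distance. It therefore halves the distance to $p$. The next window of the family provides the values of all operators at the new point. So the distance is halved once every $r+1\le2^{41}$ windows. $\square$

## 7 Illustrations

### 7.1 Arbitrary budgets

Let $m\ge2$, and let all $L_i$ be finite. Suppose that $A_i$ may be called at most $N_i$ times, of which at most $N_i'\le N_i$ are backward. Define

$$\mathcal E_0=\sum_i\frac{L_i}{(N_i+1)^{q_i}},\qquad
\mathcal E_j=\sum_{i\ne j}\frac{L_i}{\min\{N_i+1,N_j'\}^{q_i}},\qquad
\mathcal E=\min_{0\le j\le m}\mathcal E_j,$$

with $\mathcal E_j=+\infty$ if $N'_j=0$.

**Corollary 7.1.** *Among patterns respecting these budgets,*

$$\mathcal E/8\le\min_\sigma v(\sigma)\le4\mathcal E .$$

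*If no backward call is allowed, then $\min_\sigma v(\sigma)=\mathcal E_0$. Hence, if $\dim H\ge2\sum_iN_i+3$, the best worst-case residual of a deterministic method with a prescribed order is $\mathcal ER$, up to absolute constants.*

*Proof.* If $n$ blocks carry total weight at least $\theta$, Jensen's inequality gives $\sum a(I)^{q+1}\ge\theta^{q+1}/n^q$. Without backward calls this yields $\Psi(a)\ge\mathcal E_0$. If the backward slots of each operator weigh at most $1/2$, it yields $\Psi(a)\ge\mathcal E_0/8$.

Otherwise, the backward slots of some $A_j$ weigh more than $1/2$. For $i\ne j$, they lie in at most $n_i=\min\{N_i+1,N'_j\}$ blocks of $A_i$. Hence $\Psi(a)\ge\mathcal E_j/8$.

Conversely, place forward calls to $A_i$ at the times $l/(N_i+1)$, for $1\le l\le N_i$. Order all calls by time, and weight each slot by its length in $[0,1]$. Then $\Psi(a)=\mathcal E_0$.

For $j\ge1$, make $N'_j$ backward calls to $A_j$ and put weight $1/N'_j$ on each of their slots. For $i\ne j$, cut these slots into $n_i$ consecutive groups of weight at most $2/n_i$. Insert a forward call to $A_i$ between groups. Then $\Psi(a)\le4\mathcal E_j$. $\square$

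The patterns just constructed use the resolvent of at most one operator. In this model, resolvents of further operators can improve the worst-case residual by at most an absolute factor.

### 7.2 Two operators

**Example 7.2.** Let $A=\nabla f+B$, with Lipschitz constants $L$ and $M$. Alternate $N\ge1$ calls to each term. Put weight $1/N$ on the slots following the calls to one of them. Together with the lower estimates above, this gives the following values, up to absolute factors.

| Call to $\nabla f$ | Call to $B$ | $v(\sigma)$ |
|---|---|---|
| forward | forward | $L/N^2+M/N$ |
| forward | backward | $L/N^2$ |
| backward | forward | $M/N$ |
| backward | backward | $\min\{L/N^2,\ M/N\}$ |

The second and third lines are the patterns of the algorithms (DINAAM-split) and (DINAAM-split-var) of [1]. The second line allows $M=+\infty$. The first of those patterns thus supports the residual $O(LR/N^2)$ for every maximally monotone $B$.

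**Example 7.3.** The order matters as well as the budgets. Make $N$ forward calls to $\nabla f$, followed by $N$ forward calls to $B$. Two blocks then cover all slots, so one of them has weight at least $1/2$. Hence $v(\sigma)\ge\min\{L,M\}/8$ for every $N$.

## 8 Conclusion, perspectives

For deterministic methods with a prescribed order of calls, in high dimension, the program (1.2) gives the attainable residual up to absolute constants. It also quantifies the asymmetry emphasized in [1]: an idle period of length $g$ costs $Lg^3$ for a convex gradient and $Lg^2$ for a general monotone operator.

Our upper bounds apply to cocoercive terms, but the lower bound uses the whole monotone Lipschitz class. A sharper formula may hold when the nonpotential terms are cocoercive. We also leave open adaptive or random orders with unequal budgets, and patterns revealed during the run. A further question is to allow calls returning Jacobians, for which the rates of a single operator were recently determined [10, 23].

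## References

[1] S. Adly, H. Attouch, V. N. Vo, Newton-type inertial algorithms for solving monotone equations governed by sums of potential and nonpotential operators, *Appl. Math. Optim.* 85 (2022).

[2] Z. Allen-Zhu, How to make the gradients small stochastically, *NeurIPS* (2018).

[3] H. Attouch, P.-E. Maingé, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, *ESAIM Control Optim. Calc. Var.* 17 (2011).

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] E. Borodich, D. Kovalev, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv:2411.14601.

[6] L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *J. Mach. Learn. Res.* 25 (2024).

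[7] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, *Math. Program.* 165 (2017).

[8] P. L. Combettes, J. Eckstein, Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions, *Math. Program.* 168 (2018).

[9] Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, *J. Complexity* 68 (2022).

[10] R. Jiang, T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212.

[11] G. Lan, Gradient sliding for composite optimization, *Math. Program.* 159 (2016).

[12] G. Lan, Y. Ouyang, Accelerated gradient sliding for structured convex optimization, *Comput. Optim. Appl.* 82 (2022).

[13] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[14] J. Lee, E. K. Ryu, C. Yun, Nesterov acceleration with operator decomposition, arXiv:2604.11105.

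[15] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).

[16] Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, *Dokl. Akad. Nauk SSSR* 269 (1983).

[17] N. T. Nguyen, A. Gasnikov, Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling, arXiv:2608.03846.

[18] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *ICML* (2022).

[19] L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes* 28 (1980).

[20] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS* (2016).

[21] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, *NeurIPS* (2018).

[22] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *ICML* (2021).

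[23] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang, Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557.
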